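# Adaptive Augmented Lagrangian Methods: A Short Convergence Proof and Two Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the global convergence theorem for the adaptive augmented Lagrangian (AL) line search method of Curtis, Gould, Jiang, and Robinson [arXiv:1408.4500, Theorem 2.4]. The theorem lists three possible outcomes. Two assertions in the third outcome are false as printed, and we give a counterexample to each. We then give a short, self-contained proof of the theorem with a proviso attached to each of these assertions and with everything else at its original strength. After two parameter updates are changed, the same proof yields the original statement word for word. The argument uses a shifted AL function that does not increase when the penalty parameter is reduced.

**AMS Subject Classification:** 49M37, 65K05, 90C30

## 1. Introduction

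AL methods handle equality constraints by minimizing a weighted sum of the Lagrangian and a measure of constraint violation. Curtis, Jiang, and Robinson [7] proposed adjusting the weight while each step is computed, so as to *steer* the iterates toward feasibility. Curtis, Gould, Jiang, and Robinson [6] developed a line search version, whose global convergence theorem is our subject.

The only earlier proof known to us is the one in [6]. It treats four cases, according to whether the multipliers are updated infinitely often and whether the penalty parameter vanishes. It also imports a Cauchy decrease theorem from [8] and three lemmas from [7]. One of these controls several infinite series by Dirichlet's test.

We make two contributions. The first is a shorter proof, which has two cases and imports no results. One monotonicity inequality replaces the analysis of series and makes it unnecessary to ask whether the penalty parameter vanishes until the last step. The second is a correction. **The printed theorem cannot be proved in full, because its third case is false.** The method can converge to a nonstationary point of a linear program, even with Cauchy steps throughout. It can also have both feasible and infeasible limit points. We prove the rest of the theorem unchanged and show how to restore these two assertions. Our comments concern the arXiv version of [6]. We have not checked its journal version or the trust region method in [7].

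Several ingredients are borrowed. Shifting a penalty function by a lower bound on the objective is a known device in sequential quadratic optimization; see [2] and, in a scaled form, [3]. The projection and Cauchy estimates are classical [4, 8], although we prove them here. The step-size bound and the use of the steering condition in Lemma A.4 follow [6, Lemmas B.2 and B.4]. The repairs are also familiar. Tolerances are tied to the penalty parameter in [5], and the product of the penalty parameter and the multipliers is made to vanish in [1, 5].

Section 2 states the algorithm and the results, §3 gives the counterexamples, and §4 concludes. The whole convergence proof is in Appendix A, and Appendix B recovers the original statement.

*Notation.* Norms are Euclidean. A subscript $k$ on a function indicates evaluation at the $k$th iterate, so that $c_k=c(x_k)$ and $\nabla\mathcal L_k=\nabla_x\mathcal L(x_k,y_k,\mu_k)$.

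## 2. The Adaptive Augmented Lagrangian Line Search Algorithm

### 2.1 Preliminaries

For twice continuously differentiable $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, consider
$$
\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in B:=\{x: l\le x\le u\}.
$$
Let $g$ be the gradient of $f$, $J$ the Jacobian of $c$, and $P$ the projection onto $B$. Define
$$
\begin{aligned}
\ell(x,y)&=f(x)-c(x)^Ty, & v(x)&=\tfrac12\|c(x)\|^2,\\
\mathcal L(x,y,\mu)&=\mu\ell(x,y)+v(x), & \pi(x,y,\mu)&=y-c(x)/\mu .
\end{aligned}
$$
Then
$$
\nabla_x\mathcal L(x,y,\mu)=\mu\nabla_x\ell(x,\pi),\qquad\text{where }\pi=\pi(x,y,\mu).\tag{1}
$$
Stationarity is measured by the continuous functions
$$
\begin{aligned}
F_{\rm L}(x,y)&=P(x-\nabla_x\ell(x,y))-x,\\
F_{\rm AL}(x,y,\mu)&=P(x-\nabla_x\mathcal L(x,y,\mu))-x,\\
F_{\rm FEAS}(x)&=P(x-J(x)^Tc(x))-x .
\end{aligned}
$$
Let $x\in B$. The pair $(x,y)$ is *first-order stationary* if $c(x)=0$ and $F_{\rm L}(x,y)=0$. The point $x$ is an *infeasible stationary point* if $c(x)\ne0$ and $F_{\rm FEAS}(x)=0$.

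### 2.2 Algorithm description

At iteration $k$, put $H_k=\mu_k\nabla^2_{xx}\ell(x_k,y_k)+J_k^TJ_k$. The reductions in $v$ and $\mathcal L$ predicted for a step $s$ are
$$
\Delta q_v(s)=v_k-\tfrac12\|c_k+J_ks\|^2,\qquad
\Delta\tilde q(s)=-\nabla\mathcal L_k^Ts-\max\{\tfrac12s^TH_ks,0\}.
$$

Two Cauchy steps are found by trying $\beta=1,\gamma,\gamma^2,\dots$ in turn. The step $\bar r_k$ is the first $r=P(x_k-\beta J_k^Tc_k)-x_k$ with
$$
\|r\|\le\theta_k:=\delta\|F_{\rm FEAS}(x_k)\|,\qquad \Delta q_v(r)\ge-\varepsilon_r\,r^TJ_k^Tc_k .
$$
The step $\bar s_k$ is the first $s=P(x_k-\beta\nabla\mathcal L_k)-x_k$ with
$$
\|s\|\le\Theta_k:=\Gamma_k\delta\|F_{\rm AL}(x_k,y_k,\mu_k)\|,\qquad \Delta\tilde q(s)\ge-\tfrac12(\varepsilon_k+\varepsilon_r)\,s^T\nabla\mathcal L_k .
$$

The numbers $\Gamma_k$ and $\varepsilon_k$ come from the first search. If no trial $r$ was too long, then $\Gamma_k=2$. Otherwise $\Gamma_k=\min\{2,\frac12(1+\|r\|/\theta_k)\}$ for the last such $r$. The number $\varepsilon_k$ is the largest of zero and the ratios $-\Delta q_v(r)/r^TJ_k^Tc_k$ for trials that were short enough but rejected. The proof needs only the immediate bounds $1<\Gamma_k\le2$ and $0\le\varepsilon_k<\varepsilon_r$.

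The method may use any steps $s_k$ and $r_k$ that satisfy
$$
\Delta\tilde q(s_k)\ge\kappa_1\Delta\tilde q(\bar s_k)>0,\qquad x_k+s_k\in B,\qquad\|s_k\|\le\Theta_k,\tag{2a}
$$
$$
\Delta q_v(r_k)\ge\kappa_2\Delta q_v(\bar r_k)\ge0,\qquad x_k+r_k\in B,\qquad\|r_k\|\le\theta_k,\tag{2b}
$$
and the steering condition
$$
\Delta q_v(s_k)\ge\min\{\kappa_3\Delta q_v(r_k),\ v_k-\tfrac12(\kappa_tt_j)^2\}.\tag{2c}
$$

**Algorithm 1** ([6, Algorithm 3]). Choose $\gamma,\gamma_\mu,\gamma_\alpha,\gamma_t,\gamma_T,\kappa_1,\kappa_2,\kappa_3,\kappa_t,\varepsilon_r,\eta_s\in(0,1)$ and positive $\delta,\epsilon,Y,\mu_0,t_0,t_1,T_1$. Choose $x_0\in B$, $y_0$, and $Y_1\ge\max\{Y,\|y_0\|\}$. Set $j=1$. For $k=0,1,\dots$, do the following.

1. Stop if $(x_k,y_k)$ is first-order stationary or $x_k$ is an infeasible stationary point.
2. While $F_{\rm AL}(x_k,y_k,\mu_k)=0$, set $\mu_k\leftarrow\gamma_\mu\mu_k$.
3. Compute steps satisfying (2a) and (2b). If (2c) fails, set $\mu_k\leftarrow\gamma_\mu\mu_k$ and return to Step 2, keeping $r_k$.
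4. Set $x_{k+1}=x_k+\alpha_ks_k$, where $\alpha_k$ is the first $\alpha\in\{1,\gamma_\alpha,\gamma_\alpha^2,\dots\}$ with
$$
\mathcal L(x_k+\alpha s_k,y_k,\mu_k)\le\mathcal L(x_k,y_k,\mu_k)-\eta_s\alpha\Delta\tilde q(s_k).\tag{3}
$$
5. Set $\mu_{k+1}=\mu_k$ and $y_{k+1}=y_k$. If $\|c_{k+1}\|>t_j$, go to the next iteration. Otherwise choose any $\hat y_{k+1}$ with
$$
\|F_{\rm L}(x_{k+1},\hat y_{k+1})\|\le\min\{\|F_{\rm L}(x_{k+1},y_k)\|,\ \|F_{\rm L}(x_{k+1},\pi(x_{k+1},y_k,\mu_k))\|\}.\tag{4}
$$
6. If
$$
\min\{\|F_{\rm L}(x_{k+1},\hat y_{k+1})\|,\ \|F_{\rm AL}(x_{k+1},y_k,\mu_k)\|\}\le T_j,\tag{5}
$$
perform the following *multiplier update*. Set $k_j=k+1$ and
$$
t_{j+1}=\min\{\gamma_tt_j,t_j^{1+\epsilon}\},\qquad T_{j+1}=\gamma_TT_j,\qquad Y_{j+1}=\max\{Y,t_{j-1}^{-\epsilon}\}.\tag{6}
$$
Reset $y_{k+1}$ to the point of the segment $[y_k,\hat y_{k+1}]$ nearest $\hat y_{k+1}$ whose norm is at most $Y_{j+1}$, and increase $j$ by one.

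From now on, $\mu_k$ denotes the value used in Step 4. The sequence $\{\mu_k\}$ is positive and nonincreasing, every $x_k$ lies in $B$, and $y_k=y_{k_j}$ for $k_j\le k<k_{j+1}$.

### 2.3 Global convergence

As in [6], the convergence theorem concerns infinite runs. Well-posedness of an iteration is a separate result there, which we do not use.

**Assumption 2.1.** The run is infinite, and all points $x_k$ and $x_k+s_k$ belong to a compact convex set $X$ on which $f$ and $c$ are twice continuously differentiable.

The statement in [6] is the following.

**Claim 2.2** ([6, Theorem 2.4]). Under Assumption 2.1, one of these outcomes occurs.

- (i) Every limit point of $\{x_k\}$ is an infeasible stationary point.
- (ii) $\mu_k\not\to0$ and, for some infinite set $\mathcal K$, every limit point of $\{(x_k,\hat y_k)\}_{k\in\mathcal K}$ is first-order stationary.
- (iii) $\mu_k\to0$ and every limit point of $\{x_k\}$ is feasible. If, moreover, some positive integer $p$ satisfies
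$$
\mu_{k_j-1}\ge\gamma_\mu^p\mu_{k_{j-1}-1}\quad\text{for all large }j,\tag{7}
$$
then, for some infinite set $\mathcal J$, every limit point of either $\{(x_{k_j},\hat y_{k_j})\}_{j\in\mathcal J}$ or $\{(x_{k_j},y_{k_j-1})\}_{j\in\mathcal J}$ is first-order stationary.

Section 3 refutes both the feasibility assertion and the stationarity assertion in (iii). To state what is true, define
$$
\omega_j:=\mu_{k_j}\max_{k_j\le k<k_{j+1}}y_{k_j}^T(c_k-c_{k_j})\ \ge 0 .
$$

**Theorem 2.3.** *Under Assumption 2.1, either outcome (i) or outcome (ii) of Claim 2.2 occurs, or else the following holds.*

*(iii′) There are infinitely many multiplier updates, $\mu_k\to0$, and $c_{k_j}\to0$. Furthermore:*

- *(a) if $\omega_j\to0$, then every limit point of $\{x_k\}$ is feasible;*
- *(b) if $\liminf_j T_j/\mu_{k_j-1}=0$, then, for some infinite set $\mathcal J$, every limit point of $\{(x_{k_j},\hat y_{k_j})\}_{j\in\mathcal J}$ is first-order stationary.*

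*This remains true if (6) is replaced by any rules under which $t_j$ and $T_j$ are positive and tend to zero as $j\to\infty$.*

The proviso in (a) holds if $\mu_{k_j}y_{k_j}\to0$, and in particular if the multipliers are bounded. It also holds if $\sum_ky_k^T(c_{k+1}-c_k)$ has bounded partial sums, since $y_{k_j}^T(c_k-c_{k_j})$ is a difference of two of them. Bounded partial sums are what Dirichlet's test requires in [6, Lemma B.1].

Each proviso can be secured either by a hypothesis or by changing one formula in (6).

**Corollary 2.4.** *Suppose that Assumption 2.1 holds and outcome (iii′) occurs.*

*(a) We have $\omega_j\to0$ if every feasible limit point $x_*$ satisfies the Mangasarian–Fromovitz condition in the form*
$$
P(x_*+J(x_*)^T\zeta)=x_*\ \Longrightarrow\ \zeta=0,\tag{8}
$$
*or if the rule for $Y_{j+1}$ is replaced by*
$$
Y_{j+1}=\max\{Y_j,\min\{t_{j-1}^{-\epsilon},\mu_k^{-1/2}\}\}.\tag{9}
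$$

*(b) Given (7), we have $T_j/\mu_{k_j-1}\to0$ if $\gamma_T<\gamma_\mu^p$, or if the rule for $T_{j+1}$ is replaced by*
$$
T_{j+1}=\gamma_T\min\{1,\mu_k\}T_j.\tag{10}
$$

*Consequently, with (9) and (10), Claim 2.2 holds word for word under Assumption 2.1 alone.*

## 3. Counterexamples

Both examples are runs of the unmodified Algorithm 1, with $r_k=\bar r_k$. Both satisfy Assumption 2.1 with $X=B$, and both satisfy (7) with $p=1$. Unspecified constants are arbitrary, and we write $x=(\xi_1,\xi_2,\xi_3)$.

### 3.1 Convergence to a nonstationary point

Consider the linear program
$$
\text{minimize }\ \xi_1+\xi_2+\xi_3\quad\text{subject to}\quad\xi_1-\xi_2=0,\quad x\in[0,2]\times[-2,2]^2 .
$$
Let $\mathbf 1=(1,1,1)$ and take
$$
\gamma_\mu=\gamma_t=\gamma_T=\tfrac13,\quad \delta=\mu_0=T_1=1,\quad t_0=t_1=\tfrac12,\quad x_0=\tfrac12\mathbf 1,\quad y_0=0 .
$$
We always use the Cauchy step $s_k=\bar s_k$.

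We show by induction that iteration $k$ begins with penalty parameter $\mu=3^{-k}$ and with $x_k=\frac\mu2\mathbf 1$, $y_k=0$, and $j=k+1$. In this state $c_k=0$, so $r_k=0$, $\Gamma_k=2$, and $\varepsilon_k=0$. Also $t_j\le\mu/2$ and $T_j=\mu$. The third component of $F_{\rm L}$ is $-1$, so the method does not stop.

The Cauchy search accepts $\beta=1$. Indeed, this gives $s=-\mu(\frac12,1,1)$, for which $-\nabla\mathcal L_k^Ts=\frac52\mu^2$ and $\Delta\tilde q(s)=\frac{19}8\mu^2$. However,
$$
\Delta q_v(s)=-\tfrac18\mu^2<-\tfrac12(\kappa_tt_j)^2,
$$
so (2c) fails and the penalty parameter becomes $\mu_k=\mu/3$.

The new Cauchy step is $s_k=-\mu_k\mathbf 1$. Since $J_ks_k=0$, it satisfies (2c), and (3) holds with $\alpha=1$. Thus $x_{k+1}=\frac{\mu_k}2\mathbf 1$ and $c_{k+1}=0$. Take $\hat y_{k+1}=y_k=\pi(x_{k+1},y_k,\mu_k)=0$. Because
$$
\|F_{\rm AL}(x_{k+1},0,\mu_k)\|=\tfrac32\mu_k\le T_j,
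$$
a multiplier update occurs. This completes the induction.

Hence $k_j=j$ and $\mu_{k_j-1}=3^{-j}$. Both primal-dual sequences in Claim 2.2(iii) converge to $(0,0)$. The origin is feasible, but the third component of $F_{\rm L}(0,y)$ is $-1$ for every $y$. None of the three claimed outcomes occurs. Here $\gamma_T=\gamma_\mu^p$, so the inequality in Corollary 2.4(b) must be strict.

### 3.2 Feasible and infeasible limit points in one run

Let
$$
f=0,\qquad c(x)=(\xi_1^2,\ 2\xi_2^2+3\xi_3),\qquad B=[-2,2]^3,
$$
and define the points $w_\pm(a)=(a,\pm a,a^2)$ and $e(a)=(0,0,a)$. Take
$$
\gamma_\mu=\tfrac1{64},\quad\delta=4,\quad\kappa_1=10^{-3},\quad\kappa_3=\eta_s=\gamma_t=\tfrac12,\quad\epsilon=2,\quad\mu_0=Y=Y_1=1 .
$$
Start from $x_0=w_+(\frac18)$ and $y_0=(1,0)$, with $t_0=t_1=2^{-N}$ for a large integer $N\ge6$. Then $t_{j+1}=t_j^3$ for $j\ge1$.

Throughout the run, $\mu y=(z,0)$ with $z\in\{1,\frac1{64}\}$. Therefore $\mathcal L=v-z\xi_1^2$ and
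$$
\Delta\tilde q(s)=\big((z,0)-c\big)^TJs-\max\{\tfrac12\|Js\|^2-z[s]_1^2,0\},
$$
where $[s]_1$ is the first component of $s$. At $w_\pm(a)$ we have $c=a^2(1,5)$ and $\nabla\mathcal L=(2a(a^2-z),\pm20a^3,15a^2)$. At $e(a)$ we have $c=(0,3a)$ and $\nabla\mathcal L=(0,0,9a)$.

Substitution gives the following table, in which $a=\frac18$ in rows 1 and 2, and $0<a\le\frac1{16}$ in rows 3 and 4.

| Row | $x\to x+s$ | $z$ | $Js$ | $\Delta\tilde q(s)$ | decrease in $\mathcal L$ | $\Delta q_v(s)/v$ |
|---|---|---|---|---|---|---|
| 1 | $w_\pm(a)\to w_\pm(a)+(a,0,0)$ | $1$ | $a^2(2,0)$ | $2a^2-2a^4$ | not needed | $-\frac4{13}$ |
| 2 | $w_\pm(a)\to0$ | $a^2$ | $-a^2(2,7)$ | $\frac{19}2a^4$ | $12a^4$ | $\frac{21}{26}$ |
| 3 | $e(a)\to w_+(a)$ | $1$ | $(0,3a^2-3a)$ | $\frac{11}2a^2-\frac92a^4$ | $\frac{11}2a^2-13a^4$ | $1-a^2$ |
| 4 | $w_\pm(a)\to w_\mp(2a)$ | $1$ | $a^2(2,-3)$ | $2a^2+13a^4$ | $3a^2-195a^4$ | $\frac12$ |

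In every row, $a\le\|\nabla\mathcal L\|\le9a$ and $F_{\rm AL}=-\nabla\mathcal L$. Thus $\|s\|<4a\le\Theta_k$ and
$$
\kappa_1\Delta\tilde q(\bar s_k)\le\kappa_1\|\nabla\mathcal L\|^2<a^2/10<\Delta\tilde q(s),
$$
so (2a) holds.

Row 1 violates (2c), whose right-hand side is nonnegative because $\|c\|>t_1$. Rows 2–4 satisfy (2c), since $\Delta q_v(s)\ge\frac12v\ge\kappa_3\Delta q_v(r_k)$. They also satisfy (3) with $\alpha=1$. The inequalities required of the step in row 2 hold strictly. For large $N$, they therefore persist when its endpoint $0$ is replaced by $e(t_j/4)$, for any $j$.

The run repeats the following cycle, which starts at $w_\pm(\frac18)$ with $z=1$ and counter $j$.

1. Step 3 of the algorithm first produces the step in row 1, so $\mu$ is divided by $64$. It then produces the perturbed step in row 2, which leads to $e(t_j/4)$.
2. At this point $\|c\|<t_j$ and the first row of $J$ vanishes. Hence $\hat y=(64^j,0)$ gives $F_{\rm L}=0$ and satisfies (4) and (5). Since $64^j\le t_{j-1}^{-2}$, it becomes the new multiplier, and $z=1$ again.
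3. One step from row 3, followed by steps from row 4, returns the iterate to $w_\pm(\frac18)$, because $t_j/4$ is a power of two. At all these new points $\|c\|\ge5(t_j/4)^2>t_{j+1}$, so no multiplier update intervenes.

The method never stops, since each iterate is interior to $B$ and has $c\ne0$ and $\partial v/\partial\xi_3>0$. We have $\mu_{k_j-1}=64^{-j}\to0$. The origin is a feasible limit point, and at least one of $w_\pm(\frac18)$ is an infeasible limit point. Again none of the outcomes in Claim 2.2 occurs.

In particular, $\|c_k\|$ does not converge, contrary to [6, Lemma B.1(ii)]. This run does not depend on $T_j$, so (10) alone does not repair the claim.

## 4. Conclusion

The convergence of the adaptive AL line search method follows from two observations. While the multipliers are fixed, a shifted AL function decreases regardless of how the penalty parameter is reduced. When the multipliers are updated, the update test itself bounds the optimality error. If the penalty parameter vanishes, the multipliers and the tolerance must also be controlled relative to it. The printed rules (6) do not provide this control, whereas (9) and (10) do.

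## Appendix A. Global Convergence

Assumption 2.1 is in force in both appendices.

### A.1 Preliminary results

We begin with two properties of a projected path.

**Lemma A.1.** *Let $x\in B$, $z\in\mathbb R^n$, and $d(\beta)=P(x-\beta z)-x$. For all $\beta,\beta'>0$,*
$$
-z^Td(\beta)\ge\|d(\beta)\|^2/\beta\qquad\text{and}\qquad\|d(\beta)\|\ge\min\{1,\beta/\beta'\}\,\|d(\beta')\| .
$$

*Proof.* The $i$th component of $d(\beta)$ is $-\operatorname{sign}(z_i)\min\{\beta|z_i|,\rho_i\}$, where $\rho_i\ge0$ is the distance to the bound toward which $-z_i$ points. Both inequalities follow componentwise. ∎

One argument then handles both Cauchy steps.

**Lemma A.2.** *Put $\kappa=\frac12\varepsilon_r\gamma^2\min\{1,\delta\}^2$. If $b\in(0,1]$ and $b\max\{\|H_k\|,\|J_k^TJ_k\|\}\le1-\varepsilon_r$, then*
$$
\begin{aligned}
\Delta\tilde q(\bar s_k)&\ge\kappa\|P(x_k-b\nabla\mathcal L_k)-x_k\|^2\ge\kappa b^2\|F_{\rm AL}(x_k,y_k,\mu_k)\|^2,\\
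\Delta q_v(\bar r_k)&\ge\kappa b^2\|F_{\rm FEAS}(x_k)\|^2 .
\end{aligned}
$$

*Proof.* Let $(\Delta,z)$ be $(\Delta\tilde q,\nabla\mathcal L_k)$ or $(\Delta q_v,J_k^Tc_k)$, and use Lemma A.1 with $x=x_k$. In both cases,
$$
\Delta(s)\ge-z^Ts-(1-\varepsilon_r)\|s\|^2/b .
$$
The search uses a radius of at least $\delta\|d(1)\|$ and a decrease test $\Delta(d(\beta))\ge-\eta z^Td(\beta)$ with $\eta\in[\varepsilon_r/2,\varepsilon_r]$. By the first inequality of Lemma A.1, every $\beta\le b$ passes the decrease test.

Let $\beta$ be the accepted value. If $\beta\ge\gamma b$, then $\|d(\beta)\|\ge\gamma\|d(b)\|$. Otherwise $\beta/\gamma<b$ was tried and rejected because of its length, so
$$
\|d(\beta)\|\ge\gamma\|d(\beta/\gamma)\|>\gamma\delta\|d(1)\|\ge\gamma\delta\|d(b)\| .
$$
In either case, $\Delta(d(\beta))\ge\eta\|d(\beta)\|^2\ge\kappa\|d(b)\|^2\ge\kappa b^2\|d(1)\|^2$. ∎

The next inequality is what removes the separate treatment of a vanishing penalty parameter.

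**Lemma A.3.** *For fixed $y$ and $\lambda$, let $\Phi_k=v_k+\mu_k(\ell(x_k,y)-\lambda)$. If $y_k=y$ and $\ell(x_{k+1},y)\ge\lambda$, then*
$$
\Phi_{k+1}\le\Phi_k-\eta_s\alpha_k\Delta\tilde q(s_k).
$$

*Proof.* Since $\mu_{k+1}\le\mu_k$, we have $\Phi_{k+1}\le\mathcal L(x_{k+1},y,\mu_k)-\mu_k\lambda$. Now apply (3). ∎

### A.2 Finitely many multiplier updates

**Lemma A.4.** *If there are finitely many multiplier updates, then every limit point of $\{x_k\}$ is an infeasible stationary point.*

*Proof.* Consider only iterations after the last update, if there is one. The multiplier and targets then have fixed values $y$, $t$, and $T$. Write $F_k=F_{\rm AL}(x_k,y,\mu_k)$.

Since $\mu_k\le\mu_0$, some $M\ge1$ bounds $\|H_k\|$, $\|J_k^TJ_k\|$, and $\|\nabla^2_{xx}\mathcal L(x,y,\mu_k)\|$ for all these $k$ and all $x\in X$. Apply Lemma A.2 with $b=(1-\varepsilon_r)/M$. Together with (2a) and (2b), it gives $\sigma>0$ such that
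$$
\Delta\tilde q(s_k)\ge\sigma\|F_k\|^2,\qquad\Delta q_v(r_k)\ge\sigma\|F_{\rm FEAS}(x_k)\|^2,\qquad\|s_k\|\le2\delta\|F_k\|.\tag{11}
$$
Because $\nabla\mathcal L_k^Ts_k\le-\Delta\tilde q(s_k)$, Taylor's theorem and (11) give, for $\alpha\in[0,1]$,
$$
\mathcal L(x_k+\alpha s_k,y,\mu_k)-\mathcal L(x_k,y,\mu_k)\le-\alpha\Big(1-\frac{2M\delta^2}{\sigma}\alpha\Big)\Delta\tilde q(s_k).
$$
Hence $\alpha_k\ge\min\{1,\gamma_\alpha(1-\eta_s)\sigma/(2M\delta^2)\}$.

Now use Lemma A.3 with $\lambda=\min_{x\in X}\ell(x,y)$. The sequence $\Phi_k$ is nonnegative and decreases at each step by at least a fixed positive multiple of $\|F_k\|^2$. Therefore $F_k\to0$ and $s_k\to0$. Since $P$ is nonexpansive,
$$
\|F_{\rm AL}(x_{k+1},y,\mu_k)\|\le\|F_k\|+(2+M)\|s_k\|\to0 .
$$
For large $k$, test (5) would thus succeed if it were reached. No update occurs, so $\|c_k\|>t$ for all large $k$.

The second entry of the minimum in (2c) is then at least $\frac12(1-\kappa_t^2)t^2>0$, whereas $\Delta q_v(s_k)\to0$ because $s_k\to0$. For large $k$, (2c) and (11) therefore force
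$$
\kappa_3\sigma\|F_{\rm FEAS}(x_k)\|^2\le\kappa_3\Delta q_v(r_k)\le\Delta q_v(s_k)\to0 .
$$
Every limit point thus has $\|c\|\ge t$ and $F_{\rm FEAS}=0$. ∎

### A.3 Infinitely many multiplier updates

**Lemma A.5.** *Suppose that there are infinitely many multiplier updates, and let $D=\max_Xf-\min_Xf$. For every $j\ge1$, we have $\|c_{k_j}\|\le t_j$ and*
$$
\|F_{\rm L}(x_{k_j},\hat y_{k_j})\|\le T_j/\min\{1,\mu_{k_j-1}\},\tag{12}
$$
$$
v_k\le\tfrac12t_j^2+D\mu_{k_j}+\omega_j\qquad\text{for }k_j\le k<k_{j+1}.\tag{13}
$$

*Proof.* The first bound is the test in Step 5.

For (12), let $k=k_j-1$. Apply Lemma A.1 with $x=x_{k_j}$ and $z=\nabla_x\ell(x,\pi)$, where $\pi=\pi(x,y_k,\mu_k)$. By (1) and (4),
$$
\|F_{\rm AL}(x,y_k,\mu_k)\|=\|d(\mu_k)\|\ge\min\{1,\mu_k\}\|d(1)\|\ge\min\{1,\mu_k\}\|F_{\rm L}(x,\hat y_{k_j})\| .
$$
Both entries of the minimum in (5) are at least the last expression, which proves (12).

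For (13), use Lemma A.3 with $y=y_{k_j}$ and $\lambda=\min\{\ell(x_i,y):k_j\le i<k_{j+1}\}$. For $k$ in this range,
$$
v_k\le\Phi_k\le\Phi_{k_j}=v_{k_j}+\mu_{k_j}\max_{k_j\le i<k_{j+1}}\{f_{k_j}-f_i+y^T(c_i-c_{k_j})\}\le\tfrac12t_j^2+D\mu_{k_j}+\omega_j .\qquad∎
$$

### A.4 Proof of the global convergence result

*Proof of Theorem 2.3.* With finitely many updates, Lemma A.4 gives (i). Otherwise $t_j\to0$ and $T_j\to0$, so $c_{k_j}\to0$. If $\mu_k\not\to0$, then $\inf_k\mu_k>0$, and (12) gives (ii) with $\mathcal K=\{k_j\}$. If $\mu_k\to0$, then (13) gives (iii′)(a), and (12) gives (iii′)(b) for any infinite $\mathcal J$ along which $T_j/\mu_{k_j-1}\to0$. ∎

## Appendix B. Recovering the Original Statement

*Proof of Corollary 2.4.* We start with (b). Under (6) and (7), $T_j/\mu_{k_j-1}=O((\gamma_T/\gamma_\mu^p)^j)$, which tends to zero if $\gamma_T<\gamma_\mu^p$. Under (10) and (7), for large $j$,
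$$
T_j\le\mu_{k_{j-1}-1}T_{j-1}\le\gamma_\mu^{-p}\mu_{k_j-1}T_{j-1},
$$
so the ratio again tends to zero.

For (a), it suffices to show that $\mu_{k_j}y_{k_j}\to0$. Under (9), induction gives $\|y_{k_j}\|\le Y_{j+1}\le\max\{Y_1,\mu_{k_j}^{-1/2}\}$, and the limit follows. Together with Theorem 2.3, this already proves the last sentence of the corollary.

It remains to treat the original rule for $Y_{j+1}$ under (8). Let $k=k_j$ and $j\to\infty$. Conditions (2b) and (2c) give
$$
\|c_k+J_ks_k\|\le\max\{\|c_k\|,t_{j+1}\}\le t_j,
$$
so $\|J_ks_k\|\le2t_j$. By (6), $t_j\|y_k\|\le\max\{Yt_j,t_{j-1}\}\to0$. Since $g_k$ and $s_k$ are bounded,
$$
0<\Delta\tilde q(s_k)\le-\mu_kg_k^Ts_k+(\mu_ky_k-c_k)^TJ_ks_k\to0 .
$$

Choose $M\ge1$ such that $M(1+\|\mu_ky_k\|)$ bounds $\|H_k\|$ and $\|J_k^TJ_k\|$ for all $k$, and put
$$
b_k=\frac{1-\varepsilon_r}{M(1+\|\mu_ky_k\|)},\qquad\zeta_k=b_k\mu_ky_k .
$$
Lemma A.2 and (2a) yield $P(x_k-b_k\nabla\mathcal L_k)-x_k\to0$. The vectors $\zeta_k$ are bounded, and $b_k\nabla\mathcal L_k+J_k^T\zeta_k=b_k(\mu_kg_k+J_k^Tc_k)\to0$. Every limit point $(x_*,\zeta)$ of $\{(x_{k_j},\zeta_{k_j})\}$ therefore satisfies $c(x_*)=0$ and $P(x_*+J(x_*)^T\zeta)=x_*$. By (8), $\zeta=0$. Thus $\zeta_{k_j}\to0$, which is equivalent to $\mu_{k_j}y_{k_j}\to0$. ∎
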